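\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}{{\noindent \em Proof.}}{\hfill $\Box$ \vspace*{4mm}}
\numberwithin{equation}{section}

\newcommand{\ba}{{\bf a}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\ca}{{\cal A}}
\newcommand{\cc}{{\cal C}}
\newcommand{\ct}{{\cal T}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf An Elementary Convergence Proof for Column-Wise Sparse Stochastic Matrix Factorization}
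\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse stochastic matrix factorization approximates a stochastic matrix by a product $WH$ of stochastic matrices with sparse columns. Xiao, Bai and Ching showed that their column-wise algorithm for this problem converges to a critical point which is nearly optimal in each column of $W$, and optimal in $H$ when $H$ is not required to be sparse. Their analysis rests on subdifferential calculus and on the Kurdyka--{\L}ojasiewicz theory of nonsmooth semi-algebraic functions. In this paper, we prove the same theorem, under the same hypotheses, without either tool. Restricting the residual to the support of each iterate reduces convergence to the gradient inequality for ordinary polynomials, and we prove that inequality in under a page by minimizing one explicit penalty function. Beyond calculus and linear algebra, the only result used is Puiseux's theorem on plane algebraic curves.
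\end{abstract}

\vspace{3mm}
{\bf Keywords.} Stochastic matrix factorization, sparsity, global convergence, gradient inequality, Puiseux series

\vspace{3mm}
{\bf AMS subject classifications.} 65K05, 90C26, 15A23

\section{Introduction}\label{sec1}

Nonnegative matrix factorization became a standard tool of data analysis through the work of Lee and Seung \cite{LS99}. In topic modeling \cite{H99}, the columns of the data and of both factors are probability vectors, and sparse factors are easier to interpret. This leads to the sparse stochastic matrix factorization (SSMF): given a column stochastic matrix $V\in\R^{m\times n}$, find column stochastic matrices $W\in\R^{m\times r}$ and $H\in\R^{r\times n}$, with at most $s_1$ and $s_2$ nonzero entries per column respectively, that minimize $\|V-WH\|_F$.

In \cite{XBC}, Xiao, Bai and Ching proposed a column-wise update algorithm for the SSMF. Their main result \cite[Theorems 3.10--3.13]{XBC} says that the whole sequence of iterates converges to a critical point. Moreover, no change of a single column of $W$ improves the limit by more than a parameter $\delta_1$ of the algorithm, and if $s_2=r$, no change of $H$ improves it at all.

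The proof in \cite{XBC} follows Bolte, Sabach and Teboulle \cite{BST14}. It uses a sum rule for the limiting subdifferential, constructs and bounds a subgradient in each branch of the algorithm, and studies the set of accumulation points. Convergence is then referred to \cite[Theorem 1]{BST14}, whose proof needs the Kurdyka--{\L}ojasiewicz (KL) property of nonsmooth semi-algebraic functions \cite{BDL07}, made uniform over that set. Two further arguments, one with Lagrange multipliers, give the optimality properties of the limit. The shortest alternative we know is to check the hypotheses of the abstract convergence theorem of Attouch, Bolte and Svaiter \cite{ABS13}. It needs the same nonsmooth KL property, and hence the semi-algebraic or subanalytic geometry on which that property is built.

There are several related works on the gradient inequality itself, which is due to {\L}ojasiewicz \cite{L63,L65}. Its usual proofs go through the curve selection lemma or through resolution of singularities; see \cite{V25} and \cite{F19}. In \cite{K98}, Kurdyka followed a curve of points at which the gradient is nearly smallest on its level set. For polynomials, D'Acunto and Kurdyka \cite{DK05} and Koll\'ar \cite{K99} bounded {\L}ojasiewicz exponents by perturbing the data so that such extremal points lie on an algebraic curve. In \cite{JP10}, Jeronimo and Perrucci bounded the minimum of a polynomial on a simplex by adding a small multiple of a sum of high powers of the variables and rewriting monomials, as in \cite[Chapter 12]{BPR06}. For constrained problems, Schneider and Uschmajew \cite{SU15} transferred the smooth inequality through a parametrization, and Li and Pong \cite{LP18} treated cardinality constraints by splitting the objective into finitely many pieces.

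In this paper, we give a complete proof of the theorem of \cite{XBC} that uses no subdifferential calculus and no theory of semi-algebraic sets. It has three ingredients.
\begin{itemize}
\item Every branch of the algorithm minimizes a quadratic model of the same form. Varying only the {\em positive} entries of the new iterate bounds the ordinary gradient of one of finitely many polynomials. No subgradient has to be constructed.
\item The gradient inequality for a polynomial follows by minimizing the single penalty function \eqref{pen}. A dimension count shows that its minimizers are algebraic in the parameter. This replaces quantifier elimination, curve selection and genericity arguments. The inequality is obtained on a whole cube, so accumulation points need not be studied.
\item The limit of the model inequality gives criticality and both optimality properties at once.
\end{itemize}
The passage from descent and a gradient inequality to finite length is the classical argument of \cite{L63,AMA05,AB09}. In the second ingredient, the search along level sets comes from \cite{K98,DK05}, and the high powers and the rewriting come from \cite{BPR06,JP10}. What we add is to tie the level and the perturbation to one parameter, so that the perturbation never has to be removed; we have not seen this done elsewhere. The limiting inequality in the third ingredient is a block form of the $L$-stationarity of Beck and Eldar \cite{BE13}; see Pauwels \cite{P24} and Olikier and Waldspurger \cite{OW24} for its role in the projected gradient method.

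Our notation is as follows. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The $j$-th row of $H$ is $H(j,:)$. For a closed set $\cal D$, $\Pi_{\cal D}(\by)$ is a point of $\cal D$ nearest to $\by$, chosen arbitrarily if there are several.

Section \ref{sec2} recalls the problem and the algorithm. Section \ref{sec3} contains the proof, and Section \ref{sec4} closes with some comments.

\section{The column-wise update algorithm}\label{sec2}

In this section, we state the one external result that we need and write the algorithm of \cite{XBC} in a notation that treats the two factors alike.

\subsection{Preliminaries}

Criticality is understood as in \cite{XBC,RW98}.

\begin{definition}\label{def:crit}
Let $F:\R^N\to(-\infty,+\infty]$ be finite at $\bx$. A vector $\bv$ is a Fr\'echet subgradient of $F$ at $\bx$ if $F(\bz)\ge F(\bx)+\langle\bv,\bz-\bx\rangle+o(\|\bz-\bx\|)$ as $\bz\to\bx$. The point $\bx$ is critical if ${\bf 0}$ is a limit of Fr\'echet subgradients at points $\bz^k\to\bx$ with $F(\bz^k)\to F(\bx)$.
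\end{definition}

In particular, $\bx$ is critical whenever ${\bf 0}$ is a Fr\'echet subgradient at $\bx$ itself.

We shall use the classical expansion of an algebraic function of one variable in fractional powers; see \cite[Chapter 8, Section 2]{A79} or \cite[Chapter 7]{F01}.

\begin{lemma}[Puiseux]\label{lem:puiseux}
Let $R$ be a nonzero polynomial in two variables. There are an integer $q\ge1$ and finitely many functions $\xi$, meromorphic near $0\in\mathbb{C}$, such that for all small $\tau>0$ every root of $R(\tau^q,\cdot)$ is one of the values $\xi(\tau)$.
\end{lemma}

\subsection{Reformulation}

List the columns of $W$ and then those of $H$ as $\bx=(\bx_1,\ldots,\bx_J)\in\R^N$, where $J=r+n$ and $N=mr+rn$. Let $\cc_j$ be the set of probability vectors in $\R^m$ with at most $s_1$ nonzero entries if $j\le r$, and in $\R^r$ with at most $s_2$ nonzero entries if $j>r$. The feasible set $\cc=\cc_1\times\cdots\times\cc_J$ is a compact subset of $[0,1]^N$. The SSMF asks to minimize $F$, where
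\[
f(\bx)=\frac12\|V-WH\|_F^2,\qquad
F(\bx)=\begin{cases} f(\bx), & \bx\in\cc,\\ +\infty, & \bx\notin\cc.\end{cases}
\]

Given parameters $\delta_1,\delta_2>0$, put
\[
\big(\la_j(\bx),\,\eps_j\big)=
\begin{cases}
\big(\|H(j,:)\|^2,\ \delta_1\big), & j\le r,\\
\big(\|W\|_2^2,\ \delta_2\big), & j>r.
\end{cases}
\]
Write $\nabla_jf$ for the gradient in the $j$-th column, and $\bx[j\leftarrow\bz]$ for $\bx$ with that column replaced by $\bz$. Then
\begin{equation}\label{expand}
f(\bx[j\leftarrow\bz])-f(\bx)\le\langle\nabla_jf(\bx),\bz-\bx_j\rangle+\frac{\la_j(\bx)}2\|\bz-\bx_j\|^2,
\end{equation}
{\em with equality if $j\le r$}. Indeed, $f$ is quadratic in each column, and the second-order term is $\frac12\|(\bz-\bx_j)H(j,:)\|_F^2$ for $j\le r$ and $\frac12\|W(\bz-\bx_j)\|^2$ for $j>r$.

The method is given in Algorithm \ref{alg}, with iterates $\bx^k=(W^k,H^k)$.

\begin{algorithm}[ht]
\caption{The column-wise update algorithm \cite[Algorithm 2.2]{XBC}}\label{alg}
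\begin{description}
\item[Step 0.] Fix $\bx^0\in\cc$, $\delta_1,\delta_2>0$ and $c\ge1/\delta_2$. Start with $k=0$.
\item[Step 1.] For $j=1,\ldots,J$, let
\[
\by_{jk}=(\bx_1^{k+1},\ldots,\bx_{j-1}^{k+1},\bx_j^k,\ldots,\bx_J^k),
\]
$\bg_{jk}=\nabla_jf(\by_{jk})$ and $\la_{jk}=\la_j(\by_{jk})$, and do the following.
\begin{itemize}
\item[(a)] If $j\le r$, let $\bar\bz$ minimize $f(\by_{jk}[j\leftarrow\bz])$ over $\bz\in\cc_j$, taking $\bar\bz=\bx_j^k$ when $\la_{jk}=0$. If $j>r$, let
\[
\bar\bz=\Pi_{\cc_j}(\bx_j^k-\nu\bg_{jk}),\qquad
\nu=\min\Big\{c,\frac{\|\bg_{jk}\|^2}{\|W^{k+1}\bg_{jk}\|^2}\Big\}.
\]
\item[(b)] If $f(\by_{jk})-f(\by_{jk}[j\leftarrow\bar\bz])\ge\frac{\eps_j}2\|\bar\bz-\bx_j^k\|^2$, accept $\bx_j^{k+1}=\bar\bz$.
\item[(c)] Otherwise, take $\bx_j^{k+1}=\Pi_{\cc_j}\big(\bx_j^k-\bg_{jk}/(\la_{jk}+\eps_j)\big)$.
\end{itemize}
\item[Step 2.] Increase $k$ by one and repeat Step 1.
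\end{description}
\end{algorithm}

Three points about this formulation should be noted.
\begin{itemize}
\item In \cite{XBC}, each column of $H$ is updated with the other columns of $H$ at their old values. For fixed $W$, $f$ is a sum of functions of the individual columns of $H$, so the gradients and the tests there are the same as here.
\item If $j>r$ and $\bg_{jk}={\bf 0}$, the step size has no effect and we take $\nu=c$. If $\bg_{jk}\ne{\bf 0}$, the denominator in (a) is nonzero, because $\bg_{jk}$ is in the range of $(W^{k+1})^T$.
\item Ties may be broken in any way. We never use the failure of the test in (b), so the proof also covers the variant that passes to (c) whenever the minimizer in (a) is not unique.
\end{itemize}

\section{Convergence analysis}\label{sec3}

In this section, we first prove the gradient inequality for a polynomial on a cube. We then apply it to Algorithm \ref{alg}.

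\subsection{A gradient inequality on $[0,1]^N$}\label{sec31}

We need the following form of {\L}ojasiewicz's inequality.

\begin{proposition}\label{pro:grad}
Let $p$ be a real polynomial on $\R^N$. For every sufficiently large integer $l$,
\[
\|\nabla p(\ba)\|\ge p(\ba)^{1-1/l}\quad\mbox{whenever $\ba\in[0,1]^N$ and $0<p(\ba)<1/l$.}
\]
\end{proposition}

\begin{proof}
Fix a positive integer $D>2\deg p$. For $t>0$, define
\begin{equation}\label{pen}
G_t(\bz)=(p(\bz)-t)^2+t\,\|\nabla p(\bz)\|^2+t^3\sum_{i=1}^Nz_i^D .
\end{equation}

We first find a nonzero polynomial $R$ such that $R(t,z_i)=0$ for every $t>0$, every minimizer $\bz$ of $G_t$ on $[0,1]^N$, and every $i$. Such a minimizer satisfies
\[
z_i(1-z_i)\,\frac{\partial G_t}{\partial z_i}(\bz)=0,\qquad i=1,\ldots,N.
\]
In the $i$-th equation, the only term of degree above $D$ in $\bz$ is $-Dt^3z_i^{D+1}$. So this equation expresses $z_i^{D+1}$ through monomials of lower degree, with coefficients in $\R[1/t]$. Treat $t$ as an indeterminate and substitute repeatedly. By induction on the degree, every monomial reduces to a combination, over $\R[1/t]$, of the $M=(D+1)^N$ monomials with all exponents at most $D$. The reduced forms of $1,z_i,\ldots,z_i^M$ are $M+1$ vectors in $\R(t)^M$, so they are linearly dependent. Clearing denominators gives a nonzero polynomial $R_i$ with $R_i(t,z_i)=0$ for every $t>0$ and every minimizer $\bz$. Take $R=R_1\cdots R_N$.

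Now suppose the assertion fails. Then for infinitely many $l$ there is $\ba_l\in[0,1]^N$ such that $t_l:=p(\ba_l)\in(0,1/l)$ and $\|\nabla p(\ba_l)\|<t_l^{1-1/l}$. Let $\bz_l$ minimize $G_{t_l}$ on $[0,1]^N$. We have $G_{t_l}(\bz_l)\le G_{t_l}(\ba_l)\le(N+1)\,t_l^{3-2/l}$, and the three terms of \eqref{pen} are nonnegative on the cube. Hence, as $l\to\infty$,
\begin{equation}\label{two}
p(\bz_l)=t_l+o(t_l),\qquad \|\nabla p(\bz_l)\|=O\big(t_l^{1-1/l}\big).
\end{equation}

Apply Lemma \ref{lem:puiseux} to $R$ and write $t_l=\tau_l^q$ with $\tau_l>0$. Each coordinate of $\bz_l$ lies on one of finitely many branches, so along a subsequence $\bz_l=\gamma(\tau_l)$ for a fixed vector $\gamma$ of meromorphic functions. Since the $\bz_l$ are bounded, $\gamma$ is holomorphic at $0$. By the first relation in \eqref{two}, the Taylor series of $p\circ\gamma$ begins with $\tau^q$, and therefore $(p\circ\gamma)'(\tau_l)\sim q\,\tau_l^{q-1}$. But the chain rule and the second relation give
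\[
|(p\circ\gamma)'(\tau_l)|\le\|\nabla p(\bz_l)\|\,\|\gamma'(\tau_l)\|=O\big(\tau_l^{q-q/l}\big)=o\big(\tau_l^{q-1}\big),
\]
a contradiction.
\end{proof}

\subsection{Global convergence of Algorithm \ref{alg}}\label{sec32}

In this subsection, $\{\bx^k\}$ is any sequence produced by Algorithm \ref{alg}, and $d_k=\|\bx^{k+1}-\bx^k\|$. The first lemma is the only place where the branches of the algorithm appear.

\begin{lemma}\label{lem:model}
For all $j$ and $k$, there is $L=L_{jk}\in[0,\la_{jk}+\eps_j]$ such that $\bx_j^{k+1}$ minimizes
\[
\psi_L(\bz):=\langle\bg_{jk},\bz-\bx_j^k\rangle+\frac L2\|\bz-\bx_j^k\|^2
\]
over $\cc_j$. Moreover, with $\delta=\min\{\delta_1,\delta_2\}$,
\begin{equation}\label{descent}
f(\bx^k)-f(\bx^{k+1})\ge\frac\delta2\,d_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $L>0$, minimizing $\psi_L$ over $\cc_j$ is the same as projecting $\bx_j^k-\bg_{jk}/L$ onto $\cc_j$. So in case (c) we take $L=\la_{jk}+\eps_j$. In case (b) with $j>r$ we take $L=1/\nu\le\max\{\delta_2,\la_{jk}\}$. In case (b) with $j\le r$ we take $L=\la_{jk}$, by the equality in \eqref{expand}. This includes $\la_{jk}=0$, when $f$ does not depend on the column and $\psi_0\equiv0$.

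Each update lowers $f$ by at least $\frac{\eps_j}2\|\bx_j^{k+1}-\bx_j^k\|^2$. In case (b) this is the test. In case (c) it follows from \eqref{expand} and $\psi_L(\bx_j^{k+1})\le\psi_L(\bx_j^k)=0$. Summing over $j$ gives \eqref{descent}.
\end{proof}

For $\bx\in\cc$, let $\ct_\bx$ be the subspace of all $\bu=(\bu_1,\ldots,\bu_J)\in\R^N$ that vanish in every entry where $\bx$ does and whose columns each sum to zero. Let $P_\bx$ be the orthogonal projector onto $\ct_\bx$. The next lemma bounds the part of the gradient that lies in this subspace.

\begin{lemma}\label{lem:face}
There is a constant $b$ such that $\|P_{\bx^{k+1}}\nabla f(\bx^{k+1})\|\le b\,d_k$ for all $k$.
\end{lemma}

\begin{proof}
Let $\bu\in\ct_{\bx^{k+1}}$. Then $\bx_j^{k+1}+\tau\bu_j\in\cc_j$ for all small $\tau$ of either sign. By Lemma \ref{lem:model}, $\bu_j$ is therefore orthogonal to the model gradient $\bv_j:=\bg_{jk}+L_{jk}(\bx_j^{k+1}-\bx_j^k)$. Thus $\bv=(\bv_1,\ldots,\bv_J)$ satisfies $P_{\bx^{k+1}}\bv={\bf 0}$. Let $K$ be a Lipschitz constant of $\nabla f$ on $[0,1]^N$. Since $\|\bx^{k+1}-\by_{jk}\|\le d_k$,
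\[
\|P_{\bx^{k+1}}\nabla f(\bx^{k+1})\|\le\|\nabla f(\bx^{k+1})-\bv\|\le\sum_{j=1}^J(K+L_{jk})\,d_k .
\]
The $L_{jk}$ are bounded because each $\la_j$ is continuous on the compact set $\cc$.
\end{proof}

We can now prove that the iterates converge.

\begin{theorem}\label{thm:conv}
Every sequence $\{\bx^k\}$ produced by Algorithm {\rm\ref{alg}} satisfies $\sum_k\|\bx^{k+1}-\bx^k\|<\infty$. Hence it converges to a point $\bx^*=(W^*,H^*)\in\cc$.
\end{theorem}

\begin{proof}
By \eqref{descent}, $f(\bx^k)$ decreases to a limit $f_*\ge0$. Put $e_k=f(\bx^k)-f_*$ and $\sigma_k=\sqrt{e_k-e_{k+1}}$, so that $d_k\le a\sigma_k$ with $a=\sqrt{2/\delta}$. It suffices to show $\sum_k\sigma_k<\infty$. This is clear if some $e_k$ is zero, so assume that all are positive.

For $\bx\in\cc$, the affine space $\ca=\bx+\ct_\bx$ consists of the points that vanish where $\bx$ does and whose columns each sum to one. The projection $\Pi_\ca$ is affine with linear part $P_\bx$. So $p=f\circ\Pi_\ca-f_*$ is a polynomial, and
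\[
p(\bx)=f(\bx)-f_*,\qquad\nabla p(\bx)=P_\bx\nabla f(\bx).
\]
Since $\ca$ depends only on the support of $\bx$, only finitely many polynomials $p$ arise. Choose one $l\ge2$ for which Proposition \ref{pro:grad} holds for all of them, and let $\theta=1-1/l\in[\frac12,1)$.

Once $e_k<1/l$, Proposition \ref{pro:grad} at $\bx^{k+1}$ and Lemma \ref{lem:face} give $e_{k+1}^\theta\le ab\,\sigma_k$. As $t^\theta$ is subadditive and $\sigma_k\le1$, it follows that
\[
e_k^\theta\le e_{k+1}^\theta+\sigma_k^{2\theta}\le(ab+1)\,\sigma_k .
\]
Multiplying by $\sigma_k/e_k^\theta$, we get
\[
\sigma_k\le(ab+1)\,\frac{e_k-e_{k+1}}{e_k^\theta}\le(ab+1)\int_{e_{k+1}}^{e_k}t^{-\theta}\,dt .
\]
These integrals add up to at most $\int_0^1t^{-\theta}\,dt<\infty$.
\end{proof}

It remains to describe the limit.

\begin{theorem}\label{thm:limit}
The limit $\bx^*=(W^*,H^*)$ in Theorem {\rm\ref{thm:conv}} has the following properties.
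\begin{itemize}
\item[\rm(i)] ${\bf 0}$ is a Fr\'echet subgradient of $F$ at $\bx^*$. In particular, $\bx^*$ is a critical point of $F$.
\item[\rm(ii)] $F(\bx^*)\le F(\bx^*[j\leftarrow\bw])+\delta_1$ for every $j\le r$ and every $\bw\in\cc_j$.
\item[\rm(iii)] If $s_2=r$, then $F(W^*,H^*)\le F(W^*,H)$ for every column stochastic $H\in\R^{r\times n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $j$ and $\bz\in\cc_j$. By Lemma \ref{lem:model},
\[
\psi_0(\bx_j^{k+1})\le\psi_{L_{jk}}(\bx_j^{k+1})\le\psi_{L_{jk}}(\bz)\le\psi_{\la_{jk}+\eps_j}(\bz).
\]
As $k\to\infty$, we have $\by_{jk}\to\bx^*$ and the left side tends to $0$. Hence
\begin{equation}\label{limit}
0\le\langle\nabla_jf(\bx^*),\bz-\bx_j^*\rangle+\frac{\la_j(\bx^*)+\eps_j}2\|\bz-\bx_j^*\|^2\qquad\forall\,\bz\in\cc_j .
\end{equation}

(i) Summing \eqref{limit} over $j$ and using Taylor's formula gives a constant $\kappa$ with $F(\bx)\ge F(\bx^*)-\kappa\|\bx-\bx^*\|^2$ for all $\bx\in\cc$. Outside $\cc$ this inequality is trivial. Now use Definition \ref{def:crit}.

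(ii) For $j\le r$, the equality in \eqref{expand} turns \eqref{limit} into
\[
f(\bx^*)\le f(\bx^*[j\leftarrow\bw])+\frac{\delta_1}2\|\bw-\bx_j^*\|^2 .
\]
The squared distance between two probability vectors is at most $2$.

(iii) If $s_2=r$ and $j>r$, then $\cc_j$ is convex. Replace $\bz$ in \eqref{limit} by $\bx_j^*+\tau(\bz-\bx_j^*)$, divide by $\tau$, and let $\tau\downarrow0$. This gives $\langle\nabla_jf(\bx^*),\bz-\bx_j^*\rangle\ge0$ for all $\bz\in\cc_j$. Sum over $j>r$ and use the convexity of $f(W^*,\cdot)$.
\end{proof}

\begin{remark}
Theorem {\rm\ref{thm:conv}} and Theorem {\rm\ref{thm:limit}(i)} contain {\rm\cite[Theorems 3.10 and 3.11]{XBC}}. Parts {\rm(ii)} and {\rm(iii)} are {\rm\cite[Theorems 3.12 and 3.13]{XBC}}.
\end{remark}

\section{Concluding remarks}\label{sec4}

We have derived the full convergence theorem for the column-wise algorithm of \cite{XBC} from calculus, linear algebra and Puiseux's theorem. The nonnegativity and sparsity constraints cause no difficulty, because neither restricts a small change of the positive entries of an iterate. Apart from Lemma \ref{lem:model}, the proof of Theorem \ref{thm:conv} uses only that $f$ is a polynomial. It therefore applies to any polynomial objective on a product of sparse simplices, and to any cyclic method whose updates minimize the models $\psi_L$ with bounded $L\ge0$ and satisfy \eqref{descent}. Our argument, being by contradiction, does not determine the exponent $\theta$. It would be interesting to know its best value for the SSMF in terms of $r$, $s_1$ and $s_2$.

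\end{document}
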